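# Fitting data with gradient penalties on sparse grids when the dimension is large

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares fitting with a gradient penalty is known to degenerate on fine grids, where the fit matches the data and is nearly constant elsewhere. We show that coarse grids degenerate in the same way when the dimension $d$ grows, and we determine the number $m$ of uniformly distributed data which prevents this. A sparse grid of fixed level $n$ has of the order of $d^n2^d$ unknowns. It recovers a fixed non-constant linear function from exact data if and only if $m/(d^{2n-1}\mathsf H^d)\to\infty$, where $\mathsf H=3\sqrt3/\pi=1.6539\ldots$. For noisy data, $n\ge1$ and the best regularisation parameter, the condition becomes $\log m\ge d\log \mathsf G-o(d^{(n+2)/(2n+1)})$, where $\mathsf G=1.8139\ldots$. On level $0$, noise does not change the threshold. The constants $\mathsf H$ and $\mathsf G$ are the harmonic and geometric means of a function whose arithmetic mean is $2$.

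AMS subject classification: 62G08, 65D10, 60B20

Key words: sparse grids, regression, gradient penalty, curse of dimensionality, sample size

## 1 Introduction

We study the sparse grid method for regression introduced by Garcke, Griebel and Thess [7]. Given $m$ points in the $d$-dimensional unit cube and a value at each of them, the method minimises the mean squared misfit plus $\lambda\|\nabla f\|^2$ over a space of piecewise multilinear functions.

Garcke and Hegland [8] analysed this problem for fixed $d$ and mesh size $h\to0$. Using a discrete Sobolev inequality, they showed that the diagonal of the reproducing kernel blows up. For $d\geq3$ the fit then reproduces the data and flattens to a constant away from them. They recommend at least one data point per cell. They also note that the method has been successful for $d\lesssim20$, and their lower bound for the Sobolev constant grows exponentially in $d$. This suggests taking the other limit. *If the level is fixed and $d\to\infty$, how many data are needed before the fit stops being constant?*

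The answer is governed by the kernel diagonal of the linear functions on $[0,1]$,
$$q(x)=1+3(2x-1)^2 .$$
Its arithmetic mean $2$ gives the growth rate of the number of unknowns. Its harmonic and geometric means are
$$\mathsf H=\Big(\int_0^1 q^{-1}\Big)^{-1}=\frac{3\sqrt3}{\pi},\qquad \mathsf G=\exp\int_0^1\log q=4\exp\Big(\frac{2\pi}{3\sqrt3}-2\Big).$$
If $m=o(\mathsf H^d/d)$, the fit is asymptotically constant on every grid and for every $\lambda$, even on the grid with a single cell (Proposition 2). On the sparse grid of level $n$, the threshold for exact data is $d^{2n-1}\mathsf H^d$ (Proposition 4). For noisy data it is unchanged if $n=0$. If $n\ge1$ it jumps to $\mathsf G^{d-o(d)}$, and we find the order of the correction (Proposition 5). Thus the first refinement multiplies the number of unknowns by about $d/2$, but the number of noisy data by about $1.097^d$.

The reason is that the fit in effect weights each data point by the inverse of the regularised kernel diagonal. Below $\mathsf G^d$ data, this weight is carried by a tiny fraction of the points, whose coordinates are biased towards the centre. A sparse grid of positive level can recognise these points from an average of $d$ hat functions. It can therefore fit them while remaining nearly constant on most of the cube.

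Later error analyses of sparse grid regression, by Bohn and Griebel [4] and Bohn [3], keep $d$ fixed. The general stability criterion for least squares of Cohen, Davenport and Leviatan [5] involves the maximum of the kernel diagonal, and here asks for more than $4^d$ data. Our thresholds are exponentially smaller than the number of unknowns, and they come with matching lower bounds.

Kernel regression with $d\to\infty$ has been studied for rotation invariant kernels [6], for a class of product kernels [14], and in a general framework by Mei, Misiakiewicz and Montanari [10]. From [10] we take the idea that the high degree part of a kernel matrix is nearly diagonal and acts as extra regularisation. Their main results assume that this diagonal concentrates. Ours varies by exponential factors, which is what separates $\mathsf H$ from $\mathsf G$. We also use decoupling for Gram matrices [10, 13] and exponential tilting [1]. Weighting by the inverse kernel diagonal is familiar as a deliberate choice in Christoffel least squares [11]; here the method does it by itself.

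## 2 Regularised regression on sparse grids

In this section we state the fitting problem and describe the spaces.

### 2.1 The fitting problem

Let $\Omega=[0,1]^d$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $\bar v$ for the mean of $v$. The positions $\underline x_1,\dots,\underline x_m$ are independent and uniform in $\Omega$, and
$$y_i=f_*(\underline x_i)+\varepsilon_i .$$
The $\varepsilon_i$ have mean $0$ and variance $\sigma^2$, and are independent of each other and of the positions. The fit minimises
$$R(f)=\frac1m\sum_{i=1}^m(f(\underline x_i)-y_i)^2+\lambda\|\nabla f\|^2$$
over a finite dimensional space $V$. We put $\nu=m\lambda$, call the minimiser $f_\nu$, and define
$$J_\nu(f,\underline y)=\frac1\nu\sum_i(f(\underline x_i)-y_i)^2+\|\nabla f\|^2,\qquad \mathcal E_\nu(\underline y)=\min_{f\in V}J_\nu(f,\underline y).$$
For $\nu=0$ the fit is the limit of $f_\nu$ as $\nu\downarrow0$. We set $J_0=\|\nabla f\|^2$ if $f$ interpolates the data and $J_0=\infty$ otherwise. Then
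$$\|\nabla f_{\nu'}\|^2\le\mathcal E_\nu(\underline y)\qquad\text{for all }\nu'\ge\nu\geq0. \tag{1}$$
For $\nu>0$ the Galerkin equations are
$$\langle f_\nu,v\rangle_\nu=\frac1\nu\sum_iy_iv(\underline x_i),\qquad \langle u,v\rangle_\nu=\frac1\nu\sum_iu(\underline x_i)v(\underline x_i)+(\nabla u,\nabla v), \tag{2}$$
and $\|\cdot\|_\nu$ denotes the corresponding norm.

Let $f^0_\nu$ be the fit to the exact values $y_i^0=f_*(\underline x_i)$, and let $u_i$ be the fit to the unit vector $\underline e_i$. The error averaged over the noise is
$$\operatorname{err}(\nu)=\mathbb E_\varepsilon\|f_\nu-f_*\|^2=\|f^0_\nu-f_*\|^2+\sigma^2\sum_i\|u_i\|^2. \tag{3}$$
It is a function of the random positions. Testing (2) with $u_i$ gives
$$u_i(\underline x_i)=1-\nu\,\mathcal E_\nu(\underline e_i). \tag{4}$$
Since $\nu J_\nu$ increases with $\nu$, this value is non-increasing in $\nu$.

### 2.2 Sparse grid spaces

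Let $S_l$ be the continuous piecewise linear functions on $[0,1]$ with mesh size $2^{-l}$. Put $W_0=S_0$, and let $W_l$ be the $L^2$-orthogonal complement of $S_{l-1}$ in $S_l$. The sparse grid space of [8] is
$$V=V_n^s=\sum_{|\underline l|_1\le n}S_{l_1}\otimes\dots\otimes S_{l_d}=\bigoplus_{|\underline l|_1\le n}W_{l_1}\otimes\dots\otimes W_{l_d},\qquad l_t\ge0. \tag{5}$$
There are $O(d^n)$ summands, and $V_0^s$ consists of the multilinear functions. With
$$\chi(x)=\sqrt3\,(2x-1),\qquad \psi(x)=\sqrt3\,(1-2|2x-1|),$$
the sets $\{1,\chi\}$ and $\{\psi\}$ are orthonormal bases of $W_0$ and $W_1$, and $q=1+\chi^2$. Choosing orthonormal bases of the other $W_l$, we obtain an orthonormal product basis of $V$.

Throughout, $n$ and $\sigma$ are fixed, and $f_*\in V_n^s$ is a fixed function of the first $k$ variables. We let $d\to\infty$, possibly along a subsequence, with $m$ and $\nu$ depending on $d$. The positive constants $c,C$, and those implied by $\asymp$, do not depend on $d$, $m$ or $\nu$. Inequalities are asserted for large $d$. "With high probability" means with probability tending to one. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ denote orders in probability.

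We use two standard tools.

*Matrix Chernoff inequality* [12, Theorem 1.1]. Let $X_j$ be independent positive semidefinite $N\times N$ matrices with $\|X_j\|\le a$ and $\|\sum_j\mathbb EX_j\|\le a$ in the spectral norm. Then
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge da\Big)\le N(e/d)^d. \tag{6}$$

*Berry–Esseen theorem* [2]. Let $X_1,\dots,X_N$ be independent copies of a centred vector in $\mathbb R^r$ with identity covariance. On every convex set, the law of $N^{-1/2}\sum X_j$ differs from the standard normal law by at most $C_r\,\mathbb E|X_1|^3/\sqrt N$.

## 3 Asymptotics for $d\to\infty$

### 3.1 A pointwise discrete Sobolev inequality

Let $\Gamma_{\underline x}\in V$ be the $L^2$ reproducing kernel, so that $v(\underline x)=(\Gamma_{\underline x},v)$ for $v\in V$. Put
$$Q(\underline x)=\prod_{t=1}^dq(x_t),\qquad \kappa(\underline x)=d^{n-1}Q(\underline x).$$
For a small constant $\alpha>0$, let $P$ be the orthogonal projection onto the span of the basis functions with fewer than $\alpha d$ non-constant factors. Let $P^\perp$ be the complementary projection in $V$. The one-dimensional Poincaré and inverse inequalities, summed over the directions, give
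$$\max\{\|v-\bar v\|^2,\ \alpha d\|P^\perp v\|^2\}\le\|\nabla v\|^2\le 12\cdot4^n d\,\|v\|^2,\qquad v\in V. \tag{7}$$

Let $\eta=1/512$. A point is *regular* if $\min\{|\chi(x_t)|,|\psi(x_t)|\}\ge\eta$ for at least half of its coordinates. Two points are *separated* if at least half of their coordinates differ by $\eta$ or more. A single random coordinate violates either condition with probability at most $2\eta$. Each property therefore fails with probability at most $2^d(2\eta)^{d/2}=8^{-d}$. If $m\le2^d$, then with high probability all data points are regular and all pairs are separated.

**Lemma 1.** *There are $\alpha,\beta\in(0,1/100)$ with the following properties.*

1. *The rank of $P$ and all values $\|P\Gamma_{\underline x}\|^2$ are at most $e^{\beta d}$.*
2. *One has $\|\Gamma_{\underline x}\|^2\le Cd\,\kappa(\underline x)$ everywhere. At regular points, $Q(\underline x)\ge e^{4\beta d}$ and $\|P^\perp\Gamma_{\underline x}\|^2\ge cd\,\kappa(\underline x)$.*
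3. *For all $v\in V$ and $\underline x\in\Omega$, one has $v(\underline x)^2\le C(\kappa(\underline x)+e^{\beta d})\|v\|_{H^1}^2$.*

*Proof.* Take $\beta=\frac18\log(1+\eta^2)$, which gives the bound on $Q$. The rank of $P$ is at most $\sum_{j<\alpha d}\binom dj2^{nj}$, and each of the corresponding basis functions is bounded by $C^{\alpha d}$. This proves the first claim for small $\alpha$.

Each summand in (5) contributes at most $CQ(\underline x)$ to $\|\Gamma_{\underline x}\|^2$. At a regular point, consider the indices $\underline l\in\{0,1\}^d$ with $n$ ones, all placed where $|\psi(x_t)|\ge\eta$. There are at least $cd^n$ of them, and each contributes at least $(\eta^2/4)^nQ(\underline x)$. Subtracting $\|P\Gamma_{\underline x}\|^2$ proves the second claim.

For the third claim, write $v(\underline x)=(P\Gamma_{\underline x},v)+(\Gamma_{\underline x},P^\perp v)$ and use (7). □

### 3.2 The weights of the data points

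Define a weight function, its expected total over the data, and a probability measure by
$$w=\frac1{\nu+\kappa},\qquad \Theta=m\int_\Omega w\,dx,\qquad d\omega=\frac m\Theta\,w\,dx .$$
We write $w_i=w(\underline x_i)$.

For $0\le s\le1$, let $\mu_s$ be the product probability measure with density proportional to $Q^{-s}$, and let $\mathbb E_s$ be its expectation. In one variable put
$$b(s)=\mathbb E_s\log q,\qquad F(s)=(1-s)b(s)-\log\int_0^1q^{-s}.$$
Then $F(0)=b(0)=\log\mathsf G$, $F(1)=\log\mathsf H$ and $F'=(1-s)b'$. In general $\frac d{ds}\mathbb E_s\phi=-\operatorname{Cov}_s(\phi,\log q)$. The functions $\log q$, $\chi^2$ and $-\psi$ all increase strictly with $|2x-1|$, so their covariances with $\log q$ are positive, uniformly in $s$. Hence
$$b(0)-b(s)\asymp F(0)-F(s)\asymp1-\mathbb E_s\chi^2\asymp\mathbb E_s\psi\asymp s. \tag{8}$$

Let $s_0=d^{-1/2}$ and $\nu_s=d^{n-1}e^{db(s)}$, which decreases in $s$. To each $\nu\in[0,\nu_{s_0}]$ we assign a number $s\in[s_0,1]$. It is defined by $\nu=\nu_s$ if $\nu\ge\nu_1$, and by $s=1$ otherwise. With $\xi=\log Q-db(s)$ we have $\kappa=\nu_se^\xi$, and direct substitution gives
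$$d\omega=\frac{h(\xi)}\rho\,d\mu_s,\qquad\Theta=m\,d^{1-n}e^{-dF(s)}\rho, \tag{9}$$
where
$$h(\xi)=\frac{e^{s\xi}}{\nu/\nu_s+e^\xi},\qquad\rho=\mathbb E_sh(\xi).$$
Note that $h\le1$ and $|(\log h)'|\le1$. Finally put
$$\Delta=d\log\mathsf G-\log m .$$

**Lemma 2.** *The following hold uniformly for $0\le\nu\le\nu_{s_0}$.*

1. *One has $\rho\asymp d^{-1/2}\int_{-\sqrt d}^{\sqrt d}h\asymp\min\{1,(s(1-s)\sqrt d)^{-1}\}$. In particular $\Theta\asymp md^{1-n}\mathsf H^{-d}$ if $s=1$, and always*
$$\log\Theta=d(F(0)-F(s))-\Delta+O(\log d). \tag{10}$$
2. *For fixed $A\geq1$ one has $\omega(\kappa\ge A\nu)\ge c_As$. Moreover $\int\kappa w\,d\omega\le Cs$.*
3. *For every set $D$ of coordinates, $\int\big(\sum_{t\in D}(\psi(x_t)-\mathbb E_s\psi)\big)^{2n}d\omega\le Cd^n$.*
4. *Suppose $m\le2^d$, and $\Theta$ and $\sup|\phi|$ are bounded by a fixed power of $d$. Then $\sum_iw_i\phi(\underline x_i)=\Theta\int\phi\,d\omega+o_{\mathbb P}(1)$.*

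*Proof.* Let $\xi'$ be the part of the sum $\xi$ coming from any set of at least $d/3$ coordinates. By the Berry–Esseen theorem, $\xi'$ lies in a given unit interval with $\mu_s$-probability at most $C/\sqrt d$. For $s<1$ we have $\int h\le1/s+1/(1-s)$. Therefore
$$\sup_a\mathbb E_sh(a+\xi')\le C\min\{1,(s(1-s)\sqrt d)^{-1}\}. \tag{11}$$
The same theorem gives a constant $L$ such that $\xi$ lies in any interval of length $L$ inside $[-2\sqrt d,2\sqrt d]$ with probability at least $c/\sqrt d$. From $h\ge\frac12\min\{e^{s\xi},e^{-(1-s)\xi}\}$ we get
$$\int_{-\sqrt d}^0h\ge\frac cs,\qquad\int_{\log A}^{\sqrt d}h\ge c_A\min\Big\{\sqrt d,\frac1{1-s}\Big\}.$$
Summing over intervals of length $L$ proves the first claim. It also proves the first half of the second, since $\xi\geq\log A$ implies $\kappa\geq A\nu$.

The other half is trivial for $s\ge\frac12$. For $s<\frac12$ we have $h\kappa w\le e^{-|\xi|/2}$, so $\mathbb E_s(h\kappa w)\le C/\sqrt d\le Cs\rho$.

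For the third claim, split the $d$ coordinates into two halves and split the sum accordingly. The $2n$-th moment of each part under $\mu_s$ is $O(d^n)$. By (11), integrating $h$ over the other half of the coordinates gives at most $C\rho$.

For the last claim, $w\le d$ everywhere and $w\le de^{-4\beta d}$ at regular points. Hence $m\int w^2\le de^{-4\beta d}\Theta+d^2m8^{-d}$, and the variance of the sum is exponentially small. □

We record two further estimates. If $s\le A/\sqrt d$, then (8) and the central limit theorem show that $\{\kappa\le\nu_s\}$ has volume at least $c_A$. Thus
$$\Theta\ge c_A\,m/\nu\qquad\text{if }s\le A/\sqrt d. \tag{12}$$
Under $\mu_1$ the angle $\vartheta=\arctan\chi$ is uniform on $[-\pi/3,\pi/3]$, and $\log q=-2\log\cos\vartheta\ge\vartheta^2$. So $b(1)\ge\pi^2/27>0.365$, which gives
$$\nu_1\ge e^{\beta d},\qquad 2^de^{\beta d}\nu_1^{-2}\to0. \tag{13}$$

### 3.3 Overfitting in the data points

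We now show that all data can be fitted at once, each at a cost proportional to its weight.

**Proposition 1.** *Assume $m\le2^d$, $0\le\nu\le\nu_{s_0}$ and $\Theta\le d^{n+2}$. With high probability, for every $\underline y\in\mathbb R^m$ there is $g\in P^\perp V$ with*
$$J_\nu(g,\underline y)\le C\sum_iw_iy_i^2 .$$

*Proof.* Let $z_i=(w_i/d)^{1/2}P^\perp\Gamma_{\underline x_i}$, and let $\mathcal K$ be the Gram matrix of these functions. They are independent, and $\|z_i\|\le C$ by Lemma 1. We show that $\mathcal K$ is nearly diagonal.

*Covariance.* Let $v\in P^\perp V$ lie in a single summand of (5). Every basis function occurring in $v$ has at least $\alpha d-n$ factors $\chi$. By symmetry $1$ and $\chi$ remain orthogonal under $\mu_s$. In each of the at most $n$ directions with $l_t>0$, the density of $\mu_s$ is at most $4$. Hence
$$\mathbb E_sv^2\le4^n(\mathbb E_s\chi^2)^{\alpha d-n}\|v\|^2 .$$
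For general $v\in P^\perp V$, the Cauchy–Schwarz inequality adds a factor $O(d^n)$. By (8), (9) and $s\ge d^{-1/2}$,
$$m\,\mathbb E(z_1,v)^2=\frac\Theta d\int v^2d\omega\le\frac\Theta{d\rho}\,\mathbb E_sv^2\le\tau\|v\|^2,\qquad\tau=e^{-c\sqrt d}. \tag{14}$$

*Single entries.* In one variable,
$$q(x)q(x')-(1+\chi(x)\chi(x'))^2=(\chi(x)-\chi(x'))^2 .$$
For separated points this gives $|\Gamma_{\underline x}(\underline x')|\le Cd^ne^{-cd}\sqrt{Q(\underline x)Q(\underline x')}$. Together with Lemma 1, it shows that with high probability $(z_i,z_j)^2\le\tau$ for all $i\ne j$.

*The off-diagonal part.* We apply (6) three times. All matrix dimensions and all numbers of events below are at most $C^d$, so the total failure probability tends to zero.

First, applying (6) to the operators $z_i\otimes z_i$ gives $\|\mathcal K\|\le Cd$.

Second, condition on $z_j$ and apply (6) to the numbers $\min\{(z_i,z_j)^2,\tau\}$, $i\ne j$. Using (14) we obtain, with high probability,
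$$\sum_{i\ne j}(z_i,z_j)^2\le Cd\tau\qquad\text{for all }j. \tag{15}$$

Third, bisect $\{1,\dots,m\}$ repeatedly down to single indices. This takes at most $d$ generations. Let $I,I'$ be the two halves of one set, and condition on $(z_i)_{i\in I}$ with $\|\mathcal K_{II}\|\le Cd$. The columns $\underline k_j$, $j\in I'$, of the block $\mathcal K_{II'}$ are then independent. By (14), $\|\sum_j\mathbb E\,\underline k_j\underline k_j^\top\|\le Cd\tau$. Replace by zero every column whose squared length exceeds the bound in (15). On the event (15) this changes nothing. Now (6) gives $\|\mathcal K_{II'}\|^2\le Cd^2\tau$.

The blocks of one generation use disjoint sets of indices. Every off-diagonal entry belongs to exactly one block or its transpose. So the off-diagonal part of $\mathcal K$ has norm at most $Cd^2\sqrt\tau$, which tends to zero.

*The fit.* Let $\mathcal D=\operatorname{diag}(w_i)$. By Lemma 1, the diagonal entries of $\mathcal K+\nu\mathcal D$ are at least $c\kappa(\underline x_i)w_i+\nu w_i\ge c$. Its smallest eigenvalue is therefore at least $c/2$. Solve $(\mathcal K+\nu\mathcal D)\underline a=\mathcal D^{1/2}\underline y$ and put $g=d^{-1/2}\sum_ja_jz_j$. Then
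$$g(\underline x_i)=w_i^{-1/2}(\mathcal K\underline a)_i=y_i-\nu w_i^{1/2}a_i ,$$
and $\|\nabla g\|^2\le C\underline a^\top\mathcal K\underline a$ by (7). Consequently
$$J_\nu(g,\underline y)\le C\underline a^\top(\mathcal K+\nu\mathcal D)\underline a\le C\underline y^\top\mathcal D\underline y.\qquad\square$$

The first consequence is a counterpart of Propositions 4 and 5 of [8] in which the mesh size plays no role.

**Proposition 2.** *Let $m\le\mathsf H^d$. On every finite dimensional space of continuous $H^1$-functions containing the multilinear functions, the fit satisfies*
$$\|f_\nu-\bar f_\nu\|^2\le\|\nabla f_\nu\|^2\le\|\underline y\|_\infty^2\;O_{\mathbb P}(md\,\mathsf H^{-d}).$$
*The random factor does not depend on the space, on $\nu\geq0$ or on $\underline y$.*

*Proof.* Apply Proposition 1 with $n=0$ and $\nu=0$, where $\mathbb E\sum_iw_i=\Theta=md\,\mathsf H^{-d}$. The resulting multilinear interpolant is a competitor in every such space, so (1) applies. □

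The optimised combination technique [9] minimises $R$ over the span of the partial solutions, so it obeys the same bound for $\lambda>0$. The classical combination coefficients have absolute sum $O(d^n)$, so for that method the bound holds with an extra factor $d^{2n}$.

On a sparse grid of positive level there is an even cheaper way to fit the data.

**Lemma 3.** *Let $f_*$ be multilinear and non-constant. Under the assumptions of Proposition 1, with high probability,*
$$\sup_{\nu'\ge\nu}\|\nabla f^0_{\nu'}\|^2\le\frac{B\,\|\nabla f_*\|^2}{B+\|\nabla f_*\|^2},\qquad B=\frac C{s^2d}+\frac{C\,\Theta}{(s^2d)^n}+o_{\mathbb P}(1).$$

*Proof.* For $n\ge1$ choose disjoint sets $D_1,\dots,D_n\subset\{k+1,\dots,d\}$ of size $\lfloor(d-k)/n\rfloor$, and put
$$T_j=\frac1{|D_j|\,\mathbb E_s\psi}\sum_{t\in D_j}\psi(x_t),\qquad g_1=f_*\Big(1-\prod_{j=1}^n(1-T_j)\Big).$$
For $n=0$ put $g_1=0$. Each term of $g_1$ contains at most $n$ factors $\psi$, in distinct variables, so $g_1\in V$.

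The function $T_j$ has mean $0$ under Lebesgue measure and mean $1$ under $\mu_s$. By (8), $\|T_j\|_{H^1}^2\le C/(s^2d)$. The $T_j$ depend on disjoint variables and $s^2d\geq1$, so $\|\nabla g_1\|^2\le C/(s^2d)$. Hölder's inequality and Lemma 2(3) give
$$\int(f_*-g_1)^2d\omega\le C(s^2d)^{-n}.$$
Apply Proposition 1 to the values of $f_*-g_1$, and call the resulting function $g_2$. By Lemma 2(4), $g=g_1+g_2$ satisfies $J_\nu(g,\underline y^0)\le B$.

Both $g_1$ and $g_2$ have zero integral over $x_{k+1},\dots,x_d$, the latter because $\alpha d>k$. Hence $(\nabla f_*,\nabla g)=0$, and
$$J_\nu((1-a)f_*+ag,\underline y^0)\le(1-a)^2\|\nabla f_*\|^2+a^2B .$$
Minimise over $a$ and use (1). □

### 3.4 Behaviour away from the data points

We next show that the factor $(s^2d)^n$ in Lemma 3 is the full cost of passing from the weighted data to the rest of the cube. For $\nu\ge\nu_1$ define
$$\delta^2=\begin{cases}(s^2d)^n/\Theta,&\nu\le\nu_{s_0},\\ \nu/m,&\nu>\nu_{s_0}.\end{cases}$$

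**Lemma 4.** *Let $\phi$ be a fixed bounded function of $x_1,\dots,x_k$, and let $\nu\ge\nu_1$. Then*
$$(\phi,v)^2\le C\delta^2\,m\int_\Omega v^2w\,dx,\qquad v\in V.$$

*Proof.* First let $\nu=\nu_s$ with $s\geq s_0$. Put $N=d-k$, and let $\xi'$ be the part of $\xi$ coming from the last $N$ variables. We have $h(\xi)\asymp h(\xi')$, and the density of $\mu_s$ in the first $k$ variables is bounded below. After freezing these $k$ variables, it therefore suffices by (9) to prove
$$\bar v^2\le C(s^2d)^n\rho^{-1}\,\mathbb E_s\big(v^2h(\xi')\big) \tag{16}$$
for sparse grid functions $v$ of the last $N$ variables.

Average $v$ over all reflections $x_t\mapsto1-x_t$ and all permutations of these variables. This preserves the space and the left side of (16), and does not increase the right side. The reflections remove all terms containing a factor $\chi$. What remains is a linear combination of sums
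$$\sum_{t_1,\dots,t_j\text{ distinct}}\varphi_1(x_{t_1})\cdots\varphi_j(x_{t_j}),\qquad j\le n,\quad\varphi_i\in S_n .$$
For $n=0$ it is a constant, and (16) follows.

For $n\ge1$ let $1,\phi_1,\dots,\phi_r$ be a basis of the continuous piecewise polynomials of degree at most $n$ with mesh size $2^{-n}$. Put
$$Y_j=N^{-1/2}\sum_{t>k}\big(\phi_j(x_t)-\mathbb E_s\phi_j\big),\qquad j=1,\dots,r.$$
Inclusion–exclusion over coinciding indices shows that $v=p(Y)$ for a polynomial $p$ of degree at most $n$. We may normalise so that $\max_{[-1,1]^r}|p|=1$. Then the coefficients of $p$ are bounded by a constant, and $|p|\ge\frac12$ on some cube $\mathcal C\subset[-2,2]^r$ of side $c$.

Under Lebesgue measure, $Y_j$ has mean $O(s\sqrt d)$ and bounded central moments of each order. Hence $\bar v^2\le C(s^2d)^n$.

Since $\log q$ is not a piecewise polynomial, the covariance matrix of $(\phi_1,\dots,\phi_r,\log q)$ under $\mu_s$ is positive definite, uniformly in $s\in[0,1]$. The Berry–Esseen theorem therefore gives a constant $L$ such that
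$$\mu_s(Y\in\mathcal C,\ \xi'\in I)\ge c/\sqrt d$$
for every interval $I\subset[-2\sqrt d,2\sqrt d]$ of length $L$. Summing over such intervals and using Lemma 2(1), we get $\mathbb E_s(v^2h(\xi'))\ge c\rho$. This proves (16).

At $\nu=\nu_{s_0}$ the result and (12) give $(\phi,v)^2\le C\int v^2\,\nu w\,dx$. Since $\nu w$ increases with $\nu$, this persists for $\nu>\nu_{s_0}$. □

**Proposition 3.** *Let $\nu\ge\nu_1$ and $\delta\to0$. With high probability,*
$$\|v\|_{H^1}\le4\|v\|_\nu\qquad\text{for all }v\in V. \tag{17}$$
*Moreover $\sup_{0\le\nu'\le\nu}\|f^0_{\nu'}-f_*\|_{H^1}=O_{\mathbb P}(\delta)$.*

*Proof.* Let $\phi$ be as in Lemma 4. By the Riesz theorem there is $g\in V$ with
$$(\phi,v)=m\int gvw\,dx\quad(v\in V),\qquad m\int g^2w\,dx\le C\delta^2 .$$
Put $c_i=w_ig(\underline x_i)$. The functional $v\mapsto\sum_ic_iv(\underline x_i)-(\phi,v)$ is a sum of $m$ independent centred terms. By Lemma 1(3) and (13), evaluation at $\underline x$ has squared norm at most $C/w(\underline x)$ in the dual of $(V,\|\cdot\|_{H^1})$. So the expected squared dual norm of the functional is at most $C\delta^2$. Likewise $\mathbb E\,\nu\sum_ic_i^2\le C\delta^2$. The Cauchy–Schwarz inequality now gives
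$$|(\phi,v)|\le O_{\mathbb P}(\delta)\,\big(\|v\|_{H^1}+\|v\|_\nu\big)\qquad\text{uniformly in }v\in V. \tag{18}$$
Taking $\phi=1$ and using $\|v\|_{H^1}\le|\bar v|+\sqrt2\|\nabla v\|$ proves (17).

The value $(\nabla f_*,\nabla v)$ depends only on the integral of $v$ over $x_{k+1},\dots,x_d$. That integral lies in the fixed sparse grid space in $k$ variables. Hence there is a bounded function $\phi_*$ of $x_1,\dots,x_k$, independent of $d$, with
$$(\nabla f_*,\nabla v)=(\phi_*,v),\qquad v\in V. \tag{19}$$
Let $0<\nu'\le\nu$ and $v=f_*-f^0_{\nu'}$. By (2), (17) and (18),
$$\|v\|_\nu^2\le\|v\|_{\nu'}^2=(\phi_*,v)\le O_{\mathbb P}(\delta)\|v\|_\nu .$$
Use (17) once more. The case $\nu'=0$ follows by taking the limit. □

It remains to bound the effect of the noise.

**Lemma 5.** *Let $\nu\ge\nu_1$ and $\delta\to0$. With high probability,*
$$\sum_i\|u_i\|^2\le\frac Cd\sum_i\min\big\{\nu^{-1},\ \kappa(\underline x_i)\,\mathcal E_\nu(\underline e_i)^2\big\}+O_{\mathbb P}\big(m\nu^{-2}e^{\beta d}\big).$$

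*Proof.* Let $\langle\cdot,\cdot\rangle_{\nu,i}$ be the scalar product in (2) with the $i$-th point omitted. Let $\mathcal A_i$ be the event that (17) holds for its norm. This event is independent of $\underline x_i$. Apply Proposition 3 to each half of the sample, with the same $\nu$. Omitting a point leaves one half intact, so all the $\mathcal A_i$ hold together with high probability.

Put $a_i=\mathcal E_\nu(\underline e_i)$. Comparison with the zero function gives $\|\nabla u_i\|^2\le a_i\le1/\nu$. By (2) and (4), $u_i=a_ir_i$, where $r_i$ represents evaluation at $\underline x_i$ with respect to $\langle\cdot,\cdot\rangle_{\nu,i}$. On $\mathcal A_i$, Lemma 1(3) gives $\|\nabla r_i\|^2\le C(\kappa(\underline x_i)+e^{\beta d})$. By (7), this bounds $\sum_i\|P^\perp u_i\|^2$ as claimed.

For a basis function $\varphi$ of $PV$, let $z\in V$ represent $(\varphi,\cdot)$ with respect to $\langle\cdot,\cdot\rangle_{\nu,i}$. Then $(\varphi,r_i)=z(\underline x_i)$. The function $z$ is independent of $\underline x_i$, and $\|z\|\le16$ on $\mathcal A_i$. Integrating over $\underline x_i$ and summing over $\varphi$ gives $\mathbb E(1_{\mathcal A_i}\|Pr_i\|^2)\le256\,e^{\beta d}$. Hence $\sum_i\|Pu_i\|^2=O_{\mathbb P}(m\nu^{-2}e^{\beta d})$. □

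## 4 The number of data needed

We now combine these estimates. The upper bounds hold for every fixed $f_*\in V_n^s$. The lower bounds hold for every non-constant multilinear $f_*$, for example $f_*=x_1$.

### 4.1 Exact data

**Proposition 4.** *Let $n\ge0$ and $M=m/(d^{2n-1}\mathsf H^d)$.*

1. *If $M\to\infty$, the interpolant with the smallest gradient norm satisfies $\|f^0_0-f_*\|_{H^1}^2=O_{\mathbb P}(1/M)$.*
2. *Let $f_*$ be multilinear and non-constant. If $M$ is bounded, there is $c>0$ such that $\inf_{\nu\ge0}\|f^0_\nu-f_*\|\ge c$ with high probability. If $M\to0$, then $\sup_{\nu\ge0}\|\nabla f^0_\nu\|\to0$ in probability.*

*Proof.* For $\nu\le\nu_1$ we have $s=1$, and $\Theta\asymp d^nM$ by Lemma 2(1). The first claim is Proposition 3 with $\nu=\nu_1$.

For the second, apply Lemma 3 with $\nu=0$, which gives $B\le CM+o_{\mathbb P}(1)$. This settles the case $M\to0$. If $M$ is bounded, then with high probability $\|\nabla f^0_\nu\|\le(1-c)\|\nabla f_*\|$ for all $\nu$. By (19),
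$$\|\phi_*\|\,\|f_*-f^0_\nu\|\ge(\nabla f_*,\nabla(f_*-f^0_\nu))\ge c\|\nabla f_*\|^2.\qquad\square$$

### 4.2 Noisy data

A small bias requires $\Theta\gg(s^2d)^n$. We shall see that a small variance requires $\Theta\ll d/s$. For $n\ge1$ put
$$\gamma=\frac{n+2}{2n+1},\qquad s_*=d^{\gamma-1},\qquad\text{so that}\qquad\frac{(s^2d)^n}{d/s}=\Big(\frac s{s_*}\Big)^{2n+1}. \tag{20}$$
The two requirements are compatible exactly when $s\ll s_*$.

**Proposition 5.** *Let $\sigma>0$, and recall that $\Delta=d\log\mathsf G-\log m$.*

1. *Suppose that $n=0$ and $md\,\mathsf H^{-d}\to\infty$, or that $n\ge1$ and $\max\{\Delta,0\}=o(d^\gamma)$. Then there is a choice of $\nu$, depending only on $d$, $m$ and $n$, for which $\operatorname{err}(\nu)\to0$ in probability.*
2. *Let $n\ge1$, and let $f_*$ be multilinear and non-constant. If $\liminf\Delta/d^\gamma>0$, there is $c>0$ such that $\inf_{\nu\ge0}\operatorname{err}(\nu)\ge c$ with high probability. If $\Delta/d^\gamma\to\infty$, then*
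$$\inf_{\nu\ge0}\operatorname{err}(\nu)\ge\|f_*-\bar f_*\|^2-o_{\mathbb P}(1).$$

For $n=0$ the matching lower bound follows from Proposition 4 and (3).

*Proof.* We begin with the first claim. By (8) and (10) there is a constant $A$ such that $\Delta>A\sqrt d$ implies $\Theta<1$ at $\nu=\nu_{s_0}$. It suffices to treat the following two cases separately.

*Case $\Delta\le A\sqrt d$.* Take $\nu=m/\sqrt d$. By (8), either $\nu>\nu_{s_0}$, or $\nu=\nu_s$ with $s\le C/\sqrt d$. In both situations $\delta^2\le C/\sqrt d$, using (12) in the second. The bias tends to zero by Proposition 3. Lemma 5 bounds $\sum_i\|u_i\|^2$ by $C/\sqrt d+O_{\mathbb P}(de^{\beta d}/m)$, which also tends to zero.

*Case $\Delta>A\sqrt d$.* Here $m\le2^d$. If $n=0$, choose $\nu\in[\nu_1,\nu_{s_0}]$ so that $\Theta$ is the smaller of $\sqrt d$ and its value at $\nu_1$. Then $\delta^2=1/\Theta\to0$ and $s\Theta/d\to0$.

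If $n\ge1$, then $\Theta$ is exponentially large at $\nu_1$, because $\Delta=o(d)$. By continuity there is $\nu=\nu_s$ with
$$\Theta^2=(s^2d)^n\,d/s .$$
Now $\log\Theta=O(\log d)$, so (8) and (10) give $s\le C\Delta/d=o(s_*)$. By (20),
$$\delta^2=s\Theta/d=(s/s_*)^{n+1/2}\to0.$$

With either choice $\Theta\le d^{3/2}$, so Propositions 1 and 3 both apply. The bias tends to zero, and with high probability $\mathcal E_\nu(\underline e_i)\le Cw_i$ for all $i$. Lemma 5, Lemma 2(2) and (13) then give
$$\sum_i\|u_i\|^2\le\frac Cd\sum_i\kappa(\underline x_i)w_i^2+o_{\mathbb P}(1)=O_{\mathbb P}(s\Theta/d)+o_{\mathbb P}(1).$$
This proves the first claim.

For the second claim fix $\theta>0$. The constants below do not depend on $\theta$. The function $\nu\mapsto s\Theta/d$ is continuous on $[0,\nu_{s_0}]$. By (10) and $\gamma>\frac12$, its value at $\nu_{s_0}$ tends to zero. If its value at $0$ is at most $\theta$, put $\hat\nu=0$. Otherwise choose $\hat\nu>0$ where it equals $\theta$. From now on $s$, $\Theta$, $w$ and $\omega$ refer to $\hat\nu$. Since $\Theta\le\theta d^{3/2}$, Proposition 1 applies.

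We have $s\ge c\Delta/d$. If $\hat\nu>0$, this follows from $\Theta\ge1$, (8) and (10). If $\hat\nu=0$, it holds because $s=1$ and $\Delta\le d\log\mathsf G$. In particular $s^2d\to\infty$.

*For $\nu\ge\hat\nu$ the bias is large.* Lemma 3 and (20) give
$$\sup_{\nu\ge\hat\nu}\|\nabla f_\nu^0\|^2\le C\theta\,(d^\gamma/\Delta)^{2n+1}+o_{\mathbb P}(1),$$
while (7) gives $\|f^0_\nu-f_*\|\ge\|f_*-\bar f_*\|-\|\nabla f^0_\nu\|$.

*For $\nu<\hat\nu$ the variance is large.* By (4), its monotonicity and Proposition 1, we have $u_i(\underline x_i)\ge1-C\hat\nu w_i$. This is at least $\frac12$ whenever $\kappa(\underline x_i)\ge2C\hat\nu$. For these $i$, Lemma 1(2) gives
$$\|u_i\|^2\ge\frac1{4\|\Gamma_{\underline x_i}\|^2}\ge\frac{cw_i}d .$$
By Lemma 2(2) and 2(4), uniformly in $\nu<\hat\nu$,
$$\sum_i\|u_i\|^2\ge cs\Theta/d-o_{\mathbb P}(1)=c\theta-o_{\mathbb P}(1).$$

Inserting both estimates in (3), we obtain
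$$\inf_{\nu\ge0}\operatorname{err}(\nu)\ge\min\Big\{c\sigma^2\theta,\ \Big(\|f_*-\bar f_*\|-C\sqrt\theta\,(d^\gamma/\Delta)^{n+1/2}\Big)_+^2\Big\}-o_{\mathbb P}(1).$$
If $\Delta/d^\gamma$ is bounded below, take $\theta$ small. If it tends to infinity, take $\theta$ large. □

## 5 Conclusions

The degeneration which Garcke and Hegland found for $h\to0$ also occurs on every grid as $d\to\infty$. In this limit the number of data per cell is no guide. The partial grids of level $n$ have at most $2^n$ cells, and still exponentially many data are needed to fit $f_*=x_1$. The number of unknowns is no guide either, since exponentially fewer data suffice. With the best regularisation parameter, the necessary and sufficient conditions are as follows.

| | exact data | noisy data |
|---|---|---|
| $n=0$ | $m\gg d^{-1}\mathsf H^d$ | $m\gg d^{-1}\mathsf H^d$ |
| $n\ge1$ | $m\gg d^{2n-1}\mathsf H^d$ | $\log m\ge d\log\mathsf G-o(d^{(n+2)/(2n+1)})$ |

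These results are asymptotic, and the constants in the proofs are too crude to give numbers at $d=20$. They concern uniform positions, targets depending on a fixed number of variables, and the sparse grid spaces of [8], which contain all multilinear functions. Hierarchies whose coarsest space consists of the constants alone are not covered. In the lower bound for noisy data, $\lambda$ may depend on the positions, on $f_*$ and on $\sigma$, but not on the realised noise. Apart from Proposition 2, we have not treated levels which grow with $d$.
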